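# Learning Linear Representations for Clustering: The Computational Limits of Imperfect Advice

Claude

*Autonomous unpublished manuscript*

## Abstract

In the framework of Ashtiani and Ben-David (2015), an expert clusters a random sample, and a learner seeks a representation under which $k$-means imitates the expert. Their sample bound holds however poorly the best representation fits, but its computational cost was left open. For linear representations we determine how much misfit a polynomial-time learner can tolerate, assuming $\mathrm{NP}\ne\mathrm{RP}$.

Fix $k\ge2$, and suppose that the competing mapping has an image of diameter at most one and an $(\eta,\epsilon)$-unique solution. If its error is at most $\eta/2$, we efficiently learn a mapping into $\mathbb R^k$ whose error is larger by at most $\epsilon$ plus an arbitrarily small term. If its error may be a large constant times $\eta$, even a small constant error is NP-hard to reach.

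We then drop uniqueness and let the learner describe its clusters by constantly many halfspaces. Let $\mathrm{opt}$ be the least error of $k$-means under a linear mapping. For $k=2$, the best error achievable in polynomial time on arbitrary data is $\Theta(\mathrm{opt}^{1/4})$. For every $k\ge3$, beating the one-cluster solution by a constant is NP-hard, even when $\mathrm{opt}$ is an arbitrarily small constant.

## 1 INTRODUCTION

A clustering program cannot guess which grouping its user wants. Ashtiani and Ben-David (2015) proposed that the user demonstrate it on a small random sample. The learner then chooses a mapping of the data under which $k$-means reproduces the demonstration. For linear mappings with an $(\eta,\epsilon)$-unique solution, they bounded the sample size needed to compete with the best mapping. The parameter $\eta$ enters their bound only through a logarithm.

Their guarantee is agnostic, and it needs to be. Think of an archivist who sorts a few hundred documents by topic. Some of her decisions rest on facts that no feature records, so no linear mapping will reproduce all of them.

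The learner behind the guarantee, however, searches through all mappings and solves $k$-means for each. The authors left efficient learning open, and suggested that uniqueness might help. We ask how much disagreement between the expert and the best mapping is compatible with polynomial running time.

### 1.1 Previous Work

Finley and Joachims (2008) and Lajugie et al. (2013) learn metrics for $k$-means by structured prediction from fully clustered data sets. They use the fact that the cost is linear in the metric. Ashtiani et al. (2016), Gamlath et al. (2018) and Bressan et al. (2020) obtain efficient algorithms from same-cluster queries. There, the expert is exactly optimal for a known metric or satisfies a margin condition.

Agnostically learning a halfspace by a halfspace is NP-hard even for error close to $1/2$ and nearly perfect data (Guruswami and Raghavendra, 2009; Feldman et al., 2012). Positive results therefore make assumptions on the data, such as Gaussianity (Diakonikolas et al., 2026) or a soft margin (Frei et al., 2021).

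We borrow several tools.

- The passage from a soft margin to a convex surrogate loss follows Frei et al. (2021). We derive the margin from $k$-means optimality. Related ideas are the second-order condition of Pollard (1982) and the exchange arguments of Telgarsky and Vattani (2010).
- Our proper learner uses a structured perceptron update (Collins, 2002; Bärmann et al., 2017).
- Our reductions use Smooth Label Cover with the folding and decoding of Guruswami et al. (2016) and Briët et al. (2017). They also use a simple invariance principle for polytopes (compare Harsha et al., 2012). Hardness against functions of several halfspaces goes back to Khot and Saket (2011).

### 1.2 Contributions

Our first contribution is to show that, for every fixed $k$, the uniqueness parameter is the noise threshold of the original problem. Disagreement $\eta/2$ can be handled in polynomial time (Theorem 2), while disagreement $O_k(\eta)$ is NP-hard (Theorem 5). In the hard instances, the expert's clustering can be read off a single coordinate. Finding a representation can thus be intractable even when predicting the expert is trivial.

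The second contribution concerns learners that may also place the cluster boundaries, using constantly many halfspaces. For two clusters, linear programming achieves error $14\,\mathrm{opt}^{1/4}+\alpha$ for any $\alpha>0$, with no assumption on the data or the expert (Theorem 1). Achieving less than $\mathrm{opt}^{1/4}/25$ is NP-hard (Theorem 3). For three or more clusters, no guarantee that tends to zero with $\mathrm{opt}$ is possible unless $\mathrm{NP}=\mathrm{RP}$ (Theorem 4).

All of the lower bounds hold even if the expert clusters the entire data set.

Section 2 sets up the problem, Section 3 proves the results, and Section 4 lists what remains open. One technical lemma is proved in the appendix.

## 2 PROBLEM SETTING

### 2.1 Preliminaries

Let $X$ be a multiset of $n$ points in $\mathbb Q^d$. Probabilities and expectations refer to a uniform point of $X$ unless stated otherwise, and $E[g;A]=E[g\mathbf 1_A]$.

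A *$k$-clustering* is a partition of $X$ into $k$ possibly empty parts. The difference $\Delta(C,P)$ is the fraction of points on which $C$ and $P$ disagree under the best matching of their clusters. It is a metric, and is half of the quantity used by Ashtiani and Ben-David. Its value on a sample $S$ is written $\Delta_S$.

For a mapping $f$ and a clustering $P$, the center of $P_j$ is the mean of $f$ on $P_j$. The $k$-means cost is

$$
\mathrm{COST}(f,P)=E\|f\|^2-\mathrm{GAIN}(f,P),\qquad
\mathrm{GAIN}(f,P)=\sum_{j:P_j\neq\emptyset}\frac{\|E[f;P_j]\|^2}{\Pr(P_j)} .
$$

Translating $f$ does not change the cost, so we do not distinguish linear from affine mappings. If $Ef=0$, then

$$
\mathrm{GAIN}(f,\{A,X\setminus A\})=\frac{\|E[f;A]\|^2}{\Pr(A)(1-\Pr(A))}. \tag{1}
$$

A *$k$-means clustering under $f$* is a minimizer of the cost. If $f$ takes fewer than $k$ values, we take it to be the partition into level sets.

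In such a clustering the centers are distinct, since otherwise a merge and a split would lower the cost. Each point is strictly closest to its own center, since otherwise moving it would lower the cost. For linear $f$, the cluster of $x$ is therefore the unique maximizer among $k$ affine functions of $x$. If $f$ has rank at most $k$, all such partitions can be listed in time $n^{O(k^2)}$ times a polynomial. One enumerates the cells of an arrangement of at most $nk^2$ hyperplanes in $\mathbb R^{k(k+1)}$ (compare Inaba et al., 1994).

**Definition 1 (Uniqueness; Ashtiani and Ben-David, 2015).** A mapping $f$ is *$(\eta,\epsilon)$-unique* if it has a single $k$-means clustering $C^f$, and every $P$ with $\mathrm{COST}(f,P)<\mathrm{COST}(f,C^f)+\eta$ has $\Delta(P,C^f)<\epsilon$.

This definition needs a scale. We call $f$ *normalized* if $f(X)$ has diameter at most 1. The original paper maps into a unit cube, which changes $\eta$ by at most a factor of the target dimension.

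**Lemma 1.** *Let $C$ be a $k$-means clustering under $f$. Let $\Pi$ be the orthogonal projection onto the span of the differences of its centers. Then, for every $P$,*

$$
\mathrm{COST}(\Pi f,P)-\mathrm{COST}(\Pi f,C)\ \ge\ \mathrm{COST}(f,P)-\mathrm{COST}(f,C).
$$

*Proof.* The cost under $f$ is the sum of the costs under $\Pi f$ and $(I-\Pi)f$. The latter is at most the variance of $(I-\Pi)f$. It equals that variance for $C$, whose centers coincide under $I-\Pi$. ∎

Mappings into $\mathbb R^k$ therefore lose nothing in accuracy or uniqueness.

### 2.2 Formal Problem Statement

The expert has an arbitrary $k$-clustering $C^*$. The learner knows $X$ and sees the restriction of $C^*$ to a random sample. We use independent uniform draws, which can be simulated from a uniform subset of the same size.

Let $\mathrm{err}(f)$ be the largest value of $\Delta(C^*,C)$ over the $k$-means clusterings $C$ under $f$. Let $\mathrm{opt}$ be the smallest value of $\Delta(C^*,C)$ over all $k$-means clusterings under all linear mappings, of any target dimension.

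**Definition 2 (Learners).** A *proper learner* outputs a linear mapping $\hat f(x)=Ax$ into $\mathbb R^k$, given by the rational matrix $A^\top A$. Its error is $\mathrm{err}(\hat f)$.

An *$\ell$-halfspace learner* outputs $\ell$ halfspaces and a clustering $P$ whose clusters are Boolean combinations of them. We call $P$ an *$\ell$-halfspace clustering*. Its error is $\Delta(C^*,P)$.

A learner that outputs a linear mapping together with $k$ centers of its own choice is a $\binom k2$-halfspace learner. We regard $\emptyset$ and the whole space as halfspaces. Throughout, $\alpha,\delta\in(0,1/2)$ are the accuracy and confidence parameters.

## 3 ANALYSIS AND RESULTS

### 3.1 Two Clusters without Uniqueness

A general halfspace can have most of the data next to its boundary and a few points extremely far away. A 2-means clustering can do neither.

**Lemma 2.** *Let $\{C_0,C_1\}$ be a 2-means clustering under a linear mapping, with both parts nonempty. Put $s=1$ on $C_1$ and $s=-1$ on $C_0$. There is an affine function $g$ such that*

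$$
\Pr(sg\le\gamma)\le4\gamma\quad\text{for all }\gamma\ge0,\qquad
E[|g|;A]\le2\sqrt{\Pr(A)}\quad\text{for all }A\subseteq X .
$$

*Proof.* By Lemma 1, the clustering is optimal for a real affine function $z$ with mean 0 on $C_0$ and mean 1 on $C_1$. Let $g=z-1/2$, $p=\Pr(C_1)=Ez$ and $v=p(1-p)$. The gain of the clustering under $z-p$ is $v$. By (1), every $A\subseteq X$ satisfies

$$
|E[z-p;A]|\le\sqrt{v\,\Pr(A)(1-\Pr(A))}. \tag{2}
$$

Let $A=\{x\in C_0:z\ge1/2-\gamma\}$ and $a=\Pr(A)$. Apply (2) to $C_1\cup A$, and then the inequality of arithmetic and geometric means:

$$
v+a\left(\tfrac12-\gamma-p\right)\le\frac{v+(p+a)(1-p-a)}2=v+a\left(\tfrac12-p\right)-\frac{a^2}2 .
$$

Hence $a\le2\gamma$. Exchanging the two clusters gives the same bound on the other side, which proves the first claim.

Now let $A$ be any set, of mass $a$. Split it by the sign of $z-p$ and apply (2), with $v\le1/4$, to each part. This gives $E[|z-p|;A]\le\sqrt{a/2}$. Therefore $E[|g|;A]\le\sqrt{a/2}+a/2\le2\sqrt a$. ∎

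We will use the following standard fact. For a set system of VC-dimension $D$, a sample of size $O((D+\log(1/\delta))/\alpha^2)$ estimates all probabilities within $\alpha$, with probability at least $1-\delta$ (Anthony and Bartlett, 1999).

**Theorem 1.** *For $k=2$ there is a polynomial-time 1-halfspace learner with sample size $O\big(\alpha^{-2}(d+\log\frac1\delta)\log\frac1\delta\big)$ that, for every $X$ and $C^*$, has error at most*

$$14\,\mathrm{opt}^{1/4}+\alpha$$

*with probability at least $1-\delta$.*

*Proof.* Encode $C^*$ by labels $y\in\{\pm1\}$; the global sign does not matter. Draw $r=\lceil\log_2(2/\delta)\rceil$ independent samples. On each, minimize the average hinge loss $(1-yh(x))_+$ over affine functions $h$. This is a linear program. Output the split by the sign of the function that attains the smallest of the $r$ minima.

Take a clustering that attains $\mathrm{opt}$. If it has an empty part, a constant function has expected hinge loss $2\,\mathrm{opt}$. Otherwise take $s$ and $g$ from Lemma 2, oriented so that $A=\{s\ne y\}$ has mass $\mathrm{opt}$. For $\gamma>0$,

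$$
E(1-yg/\gamma)_+\le\Pr(sg\le\gamma)+\Pr(A)+\frac{E[|g|;A]}\gamma
\le4\gamma+\mathrm{opt}+\frac{2\sqrt{\mathrm{opt}}}\gamma .
$$

Take $\gamma=\mathrm{opt}^{1/4}$. If $\mathrm{opt}=0$, take $\gamma=\min_X|g|>0$ instead, which gives loss zero. In every case some fixed affine function has expected loss at most $7\,\mathrm{opt}^{1/4}$.

By Markov's inequality, with probability at least $1-\delta/2$ one of the $r$ minima is at most $14\,\mathrm{opt}^{1/4}$. With probability at least $1-\delta/2$, every sample estimates the error of every halfspace within $\alpha$. The hinge loss dominates the zero-one loss, so the result follows. ∎

### 3.2 Proper Learning below the Uniqueness Gap

A proper learner has a second task. It must ensure that no distant clustering has lower cost than the intended one. The next algorithm repeatedly finds such a competitor and changes the metric to penalize it. A projection to $k$ dimensions makes the competitor computable.

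**Theorem 2.** *There is a proper learner that, given $\eta\in(0,1]$, uses*

$$
O\!\left(\frac{k(d+k)}{\eta^3}\log\frac1\delta+\frac{kd\log k+\log(1/\delta)}{\alpha^2}\right)
$$

*samples and has the following guarantee. If $f$ is a normalized $(\eta,\epsilon)$-unique linear mapping with $\mathrm{err}(f)\le\eta/2$, then with probability at least $1-\delta$,*

$$\mathrm{err}(\hat f)\le\mathrm{err}(f)+\epsilon+\alpha .$$

*Its running time is $n^{O(k^2)}$ times a polynomial in the input length, $1/\eta$, $1/\alpha$ and $\log(1/\delta)$.*

*Proof.* Center the data and restrict to their span. Change coordinates rationally so that the covariance satisfies $I/2\preceq\Sigma\preceq I$. For a clustering $P$, put

$$B(P)=\sum_j\frac{E[x;P_j]\,E[x;P_j]^\top}{\Pr(P_j)}.$$

Then $0\preceq B(P)\preceq\Sigma$, and $B(P)$ has rank at most $k$. The gain of $P$ under $x\mapsto Ax$ is $\langle A^\top A,B(P)\rangle$.

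Let $M^*$ be the matrix $A^\top A$ of $f$. After centering we have $\|f\|\le1$ on $X$. Hence $M^*$ belongs to $\mathcal M=\{M\succeq0:\operatorname{tr}M\le2\}$. Set $\kappa=\eta/16$ and $\lambda=\kappa/k$.

**Estimating the expert's gain.** Let $p_j=\Pr(C_j^*)$ and $s_j=E[x;C^*_j]$, ignoring empty clusters. Let $V$ have columns $s_j/\sqrt{p_j+\lambda}$. Then $VV^\top\preceq B(C^*)$, and so $\|V\|_{\rm op}\le1$. Since $s_j^\top M^*s_j\le p_j^2$,

$$\langle M^*,VV^\top\rangle\ge\langle M^*,B(C^*)\rangle-\kappa. \tag{3}$$

Define $\hat s_j$, $\hat p_j$ and $\hat V$ in the same way from $m$ samples, and let $\hat B=\hat V\hat V^\top$. The matrix $\hat B$ is rational and does not depend on the names of the clusters. Changing first the numerators and then the denominators gives

$$
\|\hat V-V\|_{\rm op}\le\frac1{\sqrt\lambda}\Big(\sum_j\|\hat s_j-s_j\|^2\Big)^{1/2}+\max_j\frac{|\hat p_j-p_j|}{\sqrt{\lambda p_j}} .
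$$

The right side has expectation at most $(\sqrt d+\sqrt k)/\sqrt{\lambda m}$. For a suitable $m=O(k(d+k)/\eta^3)$, it is at most $\kappa/6$ with probability at least $1/2$. In that event $\|\hat B-VV^\top\|_{\rm op}\le\kappa/2$, and so

$$|\langle M,\hat B-VV^\top\rangle|\le\kappa\quad\text{for all }M\in\mathcal M. \tag{4}$$

**The iteration.** Draw a validation sample $S$. Start from $M_1=0$ and perform $\lceil5k/\kappa^2\rceil$ rounds.

1. Write $M_t=A^\top A$, and let $\Pi$ project onto the column span of $A\hat V$. Put $f_t(x)=\Pi Ax$ and $M_t'=A^\top\Pi A$.
2. List the $k$-means clusterings under $f_t$. Let $P_t$ be one that maximizes $\Delta_S(C^*,\cdot)$, and call this maximum the *score* of $f_t$.
3. Put $G_t=\hat B-B(P_t)$. Let $M_{t+1}\in\mathcal M$ be a rational matrix within $\kappa^2/(7k)$ of the Frobenius projection of $M_t+\frac{\kappa}{2k}G_t$ onto $\mathcal M$.

If $W$ has columns $\hat s_j$, then $M'_t=M_tW(W^\top M_tW)^+W^\top M_t$. This matrix is rational and has rank at most $k$. The rounding in step 3 keeps all bit lengths polynomial, which gives the stated running time.

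Run the iteration for $\lceil\log_2(2/\delta)\rceil$ independent estimates $\hat B$, and output the mapping of least score. With probability at least $1-\delta/2$, some run satisfies (4). Consider that run.

**Some $P_t$ is close to $C^f$.** We have $M_t'\preceq M_t$ and $\langle M'_t,\hat B\rangle=\langle M_t,\hat B\rangle$. The optimality of $P_t$ and (4) give

$$
\langle M_t,B(P_t)\rangle\ge\langle M_t',B(P_t)\rangle\ge\langle M'_t,B(C^*)\rangle\ge\langle M_t,\hat B\rangle-\kappa .
$$

Thus $\langle M_t,G_t\rangle\le\kappa$.

Serve $C^*$ with the centers of $C^f$. Each point of disagreement costs at most 1, so $\mathrm{COST}(f,C^*)\le\mathrm{COST}(f,C^f)+\eta/2$. If $\Delta(P_t,C^f)\ge\epsilon$, then uniqueness, (3) and (4) give

$$\langle M^*,G_t\rangle\ge\eta-\eta/2-2\kappa=6\kappa .$$

In that case $\langle M^*-M_t,G_t\rangle\ge5\kappa$, while $\|G_t\|_F^2\le9k$. Before rounding, step 3 lowers $\|M_t-M^*\|_F^2$ by at least $5\kappa^2/k-9\kappa^2/(4k)\ge2\kappa^2/k$. Rounding adds at most $\kappa^2/k$, because $\mathcal M$ has diameter less than 3. The squared distance starts at no more than 4, so this cannot happen in every round. Some $t$ therefore has $\Delta(C^*,P_t)\le\mathrm{err}(f)+\epsilon$.

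**Validation.** Given $k$ affine functions, consider the set of points whose expert label is not the unique maximizer. On $m'$ points, these sets are determined by the signs of at most $m'k$ linear forms in $k(d+1)$ variables. Their VC-dimension is thus $O(kd\log k)$.

With the stated sample size and probability at least $1-\delta/2$, we have $|\Delta_S(C^*,P)-\Delta(C^*,P)|\le\alpha/2$ for every $k$-means clustering $P$ under every linear mapping. The least score is then at most $\mathrm{err}(f)+\epsilon+\alpha/2$, and $\mathrm{err}(\hat f)$ exceeds it by at most $\alpha/2$. ∎

The output need not itself be $(\eta,\epsilon)$-unique, but the guarantee covers every one of its optimal clusterings.

### 3.3 Hiding a Distribution along a Direction

All three lower bounds use one lemma. It plants prescribed distributions along a direction whose existence is NP-hard to detect. For a multiset $U$, write $U(H)$ for the fraction of $U$ that lies in $H$.

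**Lemma 3.** *For every $\ell\ge1$ and $\zeta\in(0,1)$ there is $\rho>0$ with the following property. Fix random variables $Z_1,\dots,Z_r$ with finitely many rational values and rational probabilities. Suppose that they have a common mean, positive variances, and $|\operatorname{Var}Z_j/\operatorname{Var}Z_1-1|\le\rho$ for all $j$.*

*Then a polynomial-time reduction maps 3SAT formulas to equal-sized multisets $U_1,\dots,U_r$ of rational vectors such that:*

1. *If the formula is satisfiable, there is a vector $w$ such that, for every $j$, the law of $\langle w,\xi\rangle$ for uniform $\xi\in U_j$ is that of $Z_j$.*
2. *If it is not, then $|U_i(H)-U_j(H)|\le\zeta$ for all $i,j$ and every Boolean combination $H$ of $\ell$ halfspaces.*

*If $r=2$ and $Z_2=-Z_1$, then $U_2=-U_1$ and $U_1$ has mean zero.*

The proof is in the appendix.

In the theorems below, $X$ and all of $C^*$ form the input, and the other parameters are constants. For fixed $k$, the error of either kind of learner can be computed in polynomial time. A polynomial-time learner that beats the NO bound on YES instances would therefore give $\mathrm{NP}=\mathrm{RP}$.

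### 3.4 Lower Bounds for Halfspace Learners

We first show that the exponent in Theorem 1 is optimal. The construction makes both inequalities of Lemma 2 tight at once, up to constant factors.

**Theorem 3.** *Let $k=2$. For every $\ell\ge1$ and rational $0<\gamma\le1/100$, it is NP-hard to distinguish between the following cases.*

- *YES: some linear $f:X\to\mathbb R$ has $\mathrm{err}(f)\le\gamma^4$.*
- *NO: every $\ell$-halfspace clustering has error at least $\gamma/25$.*

*Proof.* Put $\beta=\gamma/10$, $q=10\gamma^3$ and $T=\gamma(1-q)/q\ge1$. Let $Z$ equal $\gamma$ with probability $1-q$ and $-T$ with probability $q$. Then $EZ=0$. Apply Lemma 3 to $Z$ and $-Z$ with $\zeta=1/5$, obtaining $U$ and $-U$.

Let $e_0$ be a new coordinate direction. The expert's first cluster consists of $U$, with mass $\beta/2$, and copies of $e_0$, with mass $(1-\beta)/2$. The second cluster is the negative of the first.

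Suppose that the formula is unsatisfiable. Under either matching, an $\ell$-halfspace clustering then errs on mass at least $\frac\beta2(1-\zeta)=\gamma/25$.

Suppose that it is satisfiable. Let $z(x)=x_0+\langle w,\xi\rangle$, where $\xi$ denotes the remaining coordinates, and let $s^*=\operatorname{sign}z$. The split $s^*$ disagrees with the expert on mass $\beta q=\gamma^4$. It remains to show that $s^*$ is the only optimal split.

The law of $z$ is symmetric, and

$$
b:=E|z|=1-\beta+2\beta\gamma(1-q)\in[0.99,1],\qquad
E(z-s^*)^2\le\beta+\beta qT^2\le0.11^2 .
$$

Let $s\in\{\pm1\}^X$ be another nonconstant split, oriented so that $\theta=\Pr(s\ne s^*)\in(0,1/2]$. Then $|Es|\le2\theta$. By (1), the square root of its gain is

$$R(s)=\frac{|E[zs]|}{\sqrt{1-(Es)^2}},\qquad\text{while}\quad R(s^*)=b .$$

*Case $\theta\le1/4$.* Let $L=E[|z|;s\ne s^*]$. If $\theta\le2\beta$, then $L\ge\gamma\theta\ge5\theta^2$. Otherwise $L\ge\theta-\beta\ge\theta/2\ge2\theta^2$. Hence

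$$0<1-2\theta-0.11\le E[zs]=b-2L\le b(1-4\theta^2).$$

It follows that $R(s)\le b\sqrt{1-4\theta^2}<b$.

*Case $\theta>1/4$.* The function $(s-Es)/\sqrt{1-(Es)^2}$ has unit $L_2$ norm. Writing $z=s^*+(z-s^*)$ gives

$$R(s)\le\sqrt{\frac{1-2\theta}{1+2\theta}}+0.11<0.7<b .\qquad∎$$

With a third center, the second inequality of Lemma 2 fails. The extra center can absorb outliers at any distance.

**Theorem 4.** *For every $k\ge3$, $\ell\ge1$ and rational $\zeta\in(0,1/4)$, it is NP-hard to distinguish between the following cases.*

- *YES: some linear $f:X\to\mathbb R$ takes exactly $k$ values and has $\mathrm{err}(f)\le\zeta$.*
- *NO: every $\ell$-halfspace clustering has error at least $1-\frac1{k-1}-\zeta$.*

*On these instances, placing all points in one cluster has error $1-\frac1{k-1}$.*

*Proof.* Take an integer $D>k/\zeta$. For $1\le j\le k-1$, let $Z_j$ equal $D$ with probability $(\zeta D-j)/(D-j)\le\zeta$, and $j$ otherwise. Each $Z_j$ has mean $\zeta D$ and variance $(\zeta D-j)(D-\zeta D)$. The ratios of these variances tend to 1 as $D$ grows, so Lemma 3 applies for large $D$.

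Let $X$ be the disjoint union of $U_1,\dots,U_{k-1}$, and let these be the expert's nonempty clusters.

In the satisfiable case, $\langle w,\cdot\rangle$ takes the $k$ values $1,\dots,k-1,D$. Its $k$-means clustering consists of its level sets, and has error at most $\zeta$.

In the unsatisfiable case, let $P$ be an $\ell$-halfspace clustering, indexed in any order. Its agreement with the expert is

$$
\frac1{k-1}\sum_{j<k}U_j(P_j)\le\frac1{k-1}\sum_{j<k}\big(U_1(P_j)+\zeta\big)\le\frac1{k-1}+\zeta .\qquad∎
$$

If the expert is required to use all $k$ clusters, move one point to the last cluster. This changes every error by at most $1/n$.

### 3.5 The Noise Threshold of Proper Learning

We now show that the condition $\mathrm{err}(f)\le\eta/2$ in Theorem 2 is optimal up to a factor depending only on $k$.

We place $k+1$ groups along a line, so that $k$-means must merge two of them. The expert merges the leftmost pair, but the rightmost pair is slightly closer. A mapping can reverse this preference only by finding a direction in which the groups are skewed.

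**Theorem 5.** *For every $k\ge2$ there is $c>0$ such that, for every sufficiently small rational $\eta>0$, it is NP-hard to distinguish between the following cases.*

- *YES: some normalized linear $f:X\to\mathbb R$ is $(\eta,\eta/c)$-unique and has $\mathrm{err}(f)\le\eta/c$.*
- *NO: $\mathrm{opt}\ge c$.*

*In both cases, $C^*$ is given by thresholds on the first coordinate.*

*Proof.* Constants in $O(\cdot)$ depend only on $k$. Put $N=k+1$ and

$$b_0=-(k-1),\qquad b_i=2i-k\quad(0<i<k),\qquad b_k=k-1 .$$

These positions are symmetric about 0. The two outer gaps equal 1, and any other gaps equal 2.

Let $\chi_0=\chi_k=1$, and let $\chi_i=0$ otherwise. We will choose a large integer $T\ge2k$ depending on $k$, and then a small rational $\sigma>0$. Put

$$a_i=b_i-\sigma\chi_i,\qquad q=\sigma/T .$$

Let $Z$ equal $T-\sigma$ with probability $q$ and $-\sigma$ otherwise, so that $EZ=0$. Apply Lemma 3 to $Z$ and $-Z$, with $\ell=k$ and a value of $\zeta$ chosen below. This gives $U$ and $-U$. With $e_0$ a new first coordinate direction, define

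$$X=\{a_ie_0+\xi:\ 0\le i\le k,\ \xi\in U\}.$$

We call $i$ the *group* of a point. The expert's cluster $C_1^*$ is the union of groups 0 and 1. For $j\ge2$, the cluster $C_j^*$ is group $j$.

**The satisfiable case.** Let $z=x_0+\langle w,\xi\rangle+\sigma$. In group $i$, a fraction $q$ of the points have $z=a_i+T$; we call them *outliers*. The other points have $z=a_i$.

Let $P^L$ be $C^*$ with all outliers moved to the last cluster. Let $P^R$ be the analogous clustering that merges groups $k-1$ and $k$ instead of groups 0 and 1.

We first compare these two. Consider point masses $1/N$ at $a_0,\dots,a_{k-1},a_k+N\sigma$. Every cluster of $P^L$ or $P^R$ has the same mass and first moment as the corresponding cluster of these point masses, up to $O(q)$. Merging two such masses at distance $g$ costs $g^2/(2N)$. Comparing gains, we get

$$
\mathrm{COST}(z,P^R)-\mathrm{COST}(z,P^L)=\frac{(1-\sigma+N\sigma)^2-(1+\sigma)^2}{2N}+O(\sigma/T)\ge\frac\sigma{2N} \tag{5}
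$$

once $T$ is large, because $N\ge3$. Fix such a $T$.

Next we show that there are no other competitors. For a list $\nu$ of $k$ centers, let $F(\nu)=\frac1N\sum_i\min_j(b_i-\nu_j)^2$. Up to order, $F$ has exactly two minimizers, $\nu^L$ and $\nu^R$, which merge the left and the right outer pair.

Using only $k-1$ centers costs strictly more. So in a near-minimizer every center serves some $b_i$, and the centers are bounded. By compactness, if $F(\nu)$ is close enough to the minimum, then $\nu$ is coordinatewise within $1/24$ of $\nu^L$ or $\nu^R$.

For such $\nu$ and $\sigma\le1/24$, the nearest-center partition under $z$ is $P^L$ or $P^R$, respectively. Assigning a point to any other center raises its cost by at least $(11/12)^2-(7/12)^2=1/2$. This also holds for the outliers, which lie to the right of all the centers.

Let $P$ have cost at most $\mathrm{COST}(z,P^L)+\sigma$, and let $\nu$ be its centers, repeating one if $P$ has empty clusters. The $L_2$ distance between $z$ and the function $x\mapsto b_i$ is at most $\sigma+\sqrt{\sigma T}$. Hence $F(\nu)\le\min F+o(1)$ as $\sigma\to0$. For small $\sigma$ it follows that

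$$
\mathrm{COST}(z,P)\ge\mathrm{COST}(z,Q)+\tfrac12\Delta(P,Q)\quad\text{for some }Q\in\{P^L,P^R\}. \tag{6}
$$

By (5) and (6), $P^L$ is the only optimum, and $z$ is $(\sigma/(2N),\sigma/N)$-unique. Its error is at most $q$.

The mapping $f=z/(T+2k)$ is normalized. Taking $\sigma=2N(T+2k)^2\eta$ gives the YES case for every small enough $c$.

**The unsatisfiable case.** Suppose that $C$ is a $k$-means clustering under a linear mapping $f$, of any target dimension, and that $\Delta(C,C^*)<c\le1/(2N)$. Index $C$ to match $C^*$, and let $\mu_j$ be its centers.

All $k$ clusters have mass at least $1/(2N)$, so $f$ is not constant. Scale $f$ so that $\mathrm{GAIN}(f,C)=1$. Comparing $C$ with $\{A,X\setminus A\}$ gives

$$\|E[f;A]\|\le\sqrt{\Pr(A)}\quad\text{for all }A\subseteq X. \tag{7}$$

Let $u=f(e_0)$. Since $U$ has mean zero, the mean of $f$ on $C_j^*$ is $\bar a_ju$, where $\bar a_1=(a_0+a_1)/2$ and $\bar a_j=a_j$ for $j\geq 2$. Apply (7) to $C_j$, to $C_j^*$ and to their two set differences. This yields

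$$\|\mu_j\|=O(1),\qquad\|u\|=O(1),\qquad\|\mu_j-\bar a_ju\|=O(\sqrt c).$$

Some $\mu_j$ has norm at least 1, because the gain is 1. Thus $\|u\|\ge1/(2k)$ for small $c$. Also $\bar a_1+\bar a_k=(1-3\sigma)/2\ge1/4$.

Write $C(x)$ for the index of the cluster of $x$. For a small enough $c=c(k)$, there is $c'=c'(k)>0$ with

$$
E\big[\chi_i\langle u,\mu_{C(x)}\rangle\big]=\frac{(\bar a_1+\bar a_k)\|u\|^2}N+O(\sqrt c)\ge c'. \tag{8}
$$

Define $\varphi(y)=\max_j\big(2\langle y,\mu_j\rangle-\|\mu_j\|^2\big)=\|y\|^2-\min_j\|y-\mu_j\|^2$. The mapping $-f$ also has maximum gain 1, so

$$E\,\varphi(-f(x))\le1 .$$

On the other hand, choosing $j=C(x)$ in the maximum and using (8) gives

$$E\,\varphi\big(f(x)+2\sigma\chi_iu\big)\ge1+4c'\sigma .$$

Now $-f(x)=-a_iu+f(-\xi)$, while $f(x)+2\sigma\chi_iu=-a_{k-i}u+f(\xi)$. Put $\psi_i(\xi)=\varphi(-a_iu+f(\xi))$. Subtracting the last two inequalities shows that some $i$ satisfies

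$$E_{\xi\in U}\,\psi_i(\xi)-E_{\xi\in-U}\,\psi_i(\xi)\ge4c'\sigma. \tag{9}$$

We bound the left side of (9) through level sets. Each set $\{\psi_i>t\}$ is a union of $k$ halfspaces. By Lemma 3, its masses under $U$ and $-U$ differ by at most $\zeta$.

For a unit vector $v$ and $t>0$, apply (7) to $A=\{\langle f,v\rangle\ge t\}$. This gives $\Pr(A)\le t^{-2}$. Since $u$ and the $\mu_j$ are bounded, there is $K=K(k)$ with $\Pr(|\psi_i|\ge t)\le K/t^2$ under both $U$ and $-U$. The left side of (9) is therefore at most

$$\int_{-\infty}^{\infty}\min\{\zeta,K/t^2\}\,dt=4\sqrt{K\zeta}.$$

Choosing $\zeta<(c'\sigma)^2/K$ contradicts (9). Hence $\mathrm{opt}\ge c$. ∎

Theorems 2 and 5 combine into the following statement.

**Corollary 1.** *Fix $k\ge2$ and assume $\mathrm{NP}\ne\mathrm{RP}$. Consider learners that must achieve error at most $\mathrm{err}(f)+\epsilon+\alpha$, with probability at least $2/3$, whenever $f$ is a normalized $(\eta,\epsilon)$-unique linear mapping with $\mathrm{err}(f)\le\tau\eta$. A polynomial-time proper learner of this kind exists for $\tau=1/2$. None exists for $\tau=1/c$, where $c=c(k)$ is the constant of Theorem 5.*

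*Proof.* The first claim is Theorem 2. For the second, take $\eta$ and $\alpha$ with $2\eta/c+\alpha<c$ in Theorem 5. ∎

## 4 CONCLUSIONS AND OPEN PROBLEMS

Uniqueness plays two different roles in learning a linear representation for $k$-means. Statistically, $\eta$ costs only a logarithm. Computationally, for fixed $k$ and up to a constant factor, it is the largest disagreement with the expert that a proper learner can tolerate. Letting the learner place constantly many linear boundaries removes the need for uniqueness when $k=2$, at the tight rate $\Theta(\mathrm{opt}^{1/4})$. It does not do so for any $k\ge3$.

Several questions remain. The running time in Theorem 2 is exponential in $k^2$, and we have not optimized its sample size in $\eta$. The two constants in Corollary 1 differ by a factor that depends on $k$.

Our lower bounds also cover only the two kinds of output in Definition 2. Some restriction is necessary when all of $C^*$ is revealed, since an unrestricted learner could simply return it. For a learner with unrestricted output and only $\mathrm{poly}(d)$ clustered samples, we do not know whether polynomial time allows error $o(\mathrm{opt}^{1/4})$ for $k=2$, or any error that vanishes with $\mathrm{opt}$ for $k\ge3$.

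## 5 APPENDIX

**Proof of Lemma 3.** A Smooth Label Cover instance consists of a regular graph $(\mathcal V,\mathcal E)$ and a map $\pi_{e,v}:[R]\to[R']$ for each edge $e$ and endpoint $v$. A labeling $\Lambda:\mathcal V\to[R]$ satisfies $e=uv$ if $\pi_{e,u}(\Lambda(u))=\pi_{e,v}(\Lambda(v))$. We use the following theorem of Guruswami et al. (2016), in the form stated by Briët et al. (2017).

> For every $\omega>0$ there is an integer $t$ such that, for every $\gamma>0$, there are constants $R,R'$ for which it is NP-hard to distinguish instances in which all edges can be satisfied from instances in which every labeling satisfies less than an $\omega$ fraction. The instances have three further properties.
>
> (a) For every vertex $v$ and labels $a\ne a'$, at most a $\gamma$ fraction of the edges $e$ at $v$ have $\pi_{e,v}(a)=\pi_{e,v}(a')$.
>
> (b) Every fiber $\pi_{e,v}^{-1}(b)$ has at most $t$ elements.
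>
> (c) Any $\theta$ fraction of the vertices spans at least a $\theta^2/2$ fraction of the edges.

**Construction.** Let $\mathcal L\subseteq\mathbb R^{\mathcal V\times[R]}$ be the subspace of vectors $w=(w_v)_{v\in\mathcal V}$ such that

$$
\sum_{a\in\pi_{e,u}^{-1}(b)}w_{u,a}=\sum_{a\in\pi_{e,v}^{-1}(b)}w_{v,a}\qquad\text{for all }e=uv\text{ and }b\in[R'] . \tag{10}
$$

The orthogonal projection $\Pi$ onto $\mathcal L$ is rational and computable in polynomial time.

To draw from $U_j$, choose a uniform vertex $v$. Fill block $v$ with $R$ independent copies of $Z_j$, put zeros elsewhere, and apply $\Pi$. Since $R$ and the $Z_j$ are fixed, these distributions can be written as multisets of a common polynomial size. The last sentence of the lemma is immediate from the construction.

If $\Lambda$ satisfies every edge, then the vector $w_{v,a}=\mathbf 1[a=\Lambda(v)]$ lies in $\mathcal L$. Its inner product with a point of $U_j$ reads off one copy of $Z_j$. This proves part 1.

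For part 2, let $H$ be a Boolean combination of halfspaces with normals $w^1,\dots,w^\ell$. All points lie in $\mathcal L$, so we may assume that the normals do too. Call $v$ *peaked for $w$* if $\|w_v\|_\infty>\tau\|w_v\|_2$, where $\tau>0$ is chosen next.

**Vertices that are not peaked.** We claim that $\rho=\rho(\ell,\zeta)$ and then $\tau$ can be chosen so that the following holds. If $v$ is peaked for none of the normals, then the probabilities of $H$ under $U_i$ and $U_j$, conditioned on $v$, differ by at most $\zeta/2$.

Halfspaces with $w^h_v=0$ are constant given $v$, so we omit them. Scale the others so that $\|w_v^h\|_2=1$, and put $c_a=(w^h_{v,a})_h$. Then $\sum_a\|c_a\|^2\le\ell$ and $\|c_a\|\le\tau\sqrt\ell$.

Let $\tilde Z_j=(Z_j-EZ_1)/\sqrt{\operatorname{Var}Z_1}$, and let $S_j=\sum_a\tilde Z_j^{(a)}c_a$, with independent copies $\tilde Z_j^{(a)}$. Membership in $H$ is an event $S_j\in H'$. Here $H'$ is determined by comparing each coordinate with a threshold, and it does not depend on $j$. Let $G=\sum_ag_ac_a$, with independent standard Gaussians $g_a$. Each coordinate of $G$ is standard Gaussian.

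Put $\lambda=\zeta/(8\ell)$. By mollification, there are smooth functions $0\le\phi^-\le\mathbf 1_{H'}\le\phi^+\le1$ that agree unless some coordinate is within $\lambda$ of its threshold. Their second and third directional derivatives are bounded by a constant $K=K(\ell,\zeta)$. The Gaussian density bound gives $E(\phi^+-\phi^-)(G)\le\ell\lambda=\zeta/8$.

Replace the summands of $S_j$ by those of $G$ one at a time, and expand to third order. The first-order terms vanish, and we obtain

$$
|E\phi^\pm(S_j)-E\phi^\pm(G)|\le K\rho\ell+K\big(E|\tilde Z_j|^3+2\big)\tau\ell^{3/2}.
$$

Take $\rho=\zeta/(16K\ell)$. Then take $\tau$ so small that the second term is at most $\zeta/16$ for all $j$. Each $\Pr(S_j\in H')$ is now within $\zeta/4$ of $\Pr(G\in H')$, which proves the claim.

**Few vertices are peaked.** Put $\theta=\zeta/(2\ell)$ and $\omega=\theta^2\tau^4/64$. This determines $t$. Put $J=16t^2/\tau^2$ and $\gamma=\theta^2/(4J^2)$.

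Suppose that at least a $\theta$ fraction of the vertices are peaked for some $w\in\mathcal L$. For each of these vertices define

$$
A_v=\Big\{a:|w_{v,a}|\ge\frac\tau2\|w_v\|_2\Big\},\qquad
A'_v=\Big\{a:|w_{v,a}|\ge\frac\tau{4t}\|w_v\|_2\Big\}.
$$

Then $1\le|A_v|\le4/\tau^2$ and $|A'_v|\le J$.

Call an edge $e$ *good* if both endpoints are peaked and $\pi_{e,v}$ is injective on $A_v'$ at each endpoint $v$. By (a), (c) and regularity, the fraction of good edges is at least $\theta^2/2-J^2\gamma=\theta^2/4$.

Let $e=uv$ be good, with $\|w_u\|_2\ge\|w_v\|_2$. Choose $a$ with $|w_{u,a}|>\tau\|w_u\|_2$, and let $b=\pi_{e,u}(a)$. By (b) and injectivity, the left side of (10) has absolute value at least $\frac34\tau\|w_u\|_2$.

On the right side, the labels outside $A'_v$ contribute at most $\frac14\tau\|w_v\|_2$, and at most one label lies in $A_v'$. Such a label $a'$ must therefore exist, and it satisfies $|w_{v,a'}|\ge\frac12\tau\|w_v\|_2$. So $a\in A_u$ and $a'\in A_v$ satisfy the edge.

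Label each peaked vertex $v$ independently and uniformly from $A_v$, and label the other vertices arbitrarily. Each good edge is satisfied with probability at least $\tau^4/16$. Some labeling thus satisfies at least an $\omega$ fraction of the edges, which is impossible when the formula is unsatisfiable.

Consequently, less than an $\ell\theta=\zeta/2$ fraction of the vertices are peaked for at least one of the normals. Together with the claim, this gives $|U_i(H)-U_j(H)|\le\zeta$. ∎
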